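# Vector Quantile Pseudo-Posteriors: Asymptotic Coverage and a Chernoff–Savage Theorem in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A product of asymmetric Laplace densities, with one scale for each quantile level, is a convenient working likelihood for a scalar response. We extend it to responses in $\mathbb R^d$. The quantiles become the gradient of a convex function and the scales become a probability density. Maximizing over both leaves a pseudo-likelihood for linear regression coefficients that has no tuning parameter. We assume that the covariates have four moments, and that the errors are i.i.d., independent of the covariates, with finite Fisher information and a moment of some order above one. In every fixed dimension we prove a Bernstein–von Mises theorem at rate $\sqrt n$, and we show that unadjusted credible intervals and ellipsoids have at least their nominal coverage asymptotically. If the error variance is finite, the interval for each contrast is asymptotically no longer than the generalized least squares interval. It is strictly shorter unless generalized least squares is already efficient for that contrast. No symmetry or independence among the error coordinates is needed. We also show that, for $d\ge2$, no fixed choice of the scales is always as efficient as least squares.

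Key words: Asymmetric Laplace distribution; Bernstein–von Mises theorem; Chernoff–Savage inequality; Moment measure; Pseudo likelihood; Random effects; Vector quantiles

## 1 Introduction

Bayesian quantile regression usually rests on a working likelihood built from the check function $\rho_\tau(u)=u(\tau-1\{u\le0\})$ (Koenker and Bassett 1978; Yu and Moyeed 2001). To fit several levels at once, Sriram, Ramamoorthi and Ghosh (2012) multiply $K$ asymmetric Laplace kernels, each with its own scale, and leave the product unnormalized:

$$\mathrm{PALD}(y)=\prod_{k=1}^K\frac1{\sigma_k}\exp\Big\{-\frac{\rho_{\tau_k}(y-q_k)}{\sigma_k}\Big\}.\tag{1}$$

They prove posterior consistency for linear quantile regression. They also use (1), without supporting theory, to avoid specifying the law of a random effect in a panel regression. Consistency leaves two questions open. Can the credible sets be trusted? Does the flexibility gain anything over least squares? For panel data both questions are multivariate, because the errors of one subject are dependent.

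In this paper we extend (1) to vector responses and answer both questions for the model

$$Y_i=X_i\beta_0+\varepsilon_i,\qquad i=1,\dots,n.\tag{2}$$

Here $Y_i\in\mathbb R^d$, $X_i$ is a $d\times p$ matrix, and the errors are i.i.d. and independent of the covariates. Their law is unknown and absorbs the intercepts. The model includes multivariate regression, seemingly unrelated regressions and balanced panels. Under moment conditions and finite Fisher information, our posterior for $\beta$ has three asymptotic properties.

(a) It is normal and contracts at rate $\sqrt n$, for any fixed $d$, even if the error variance is infinite.

(b) Its credible intervals and ellipsoids cover at least at the nominal level, with no correction or calibration.

(c) When the variance is finite, its credible intervals are never longer than generalized least squares (GLS) intervals. They are strictly shorter whenever GLS is inefficient for the contrast concerned.

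Two arguments give these properties. First, the score that the pseudo-likelihood learns has a log-concave law. The Cramér–Rao and Brascamp–Lieb inequalities for that law order the sampling, posterior and GLS covariances. Second, we expand the profile pseudo-likelihood by swapping residuals in pairs. The usual expansion (Murphy and van der Vaart 2000) requires a Donsker condition, which is unavailable for gradients of convex functions in high dimension. The swapping argument needs only consistency of the fitted scores, with no rate.

A misspecified posterior generally has the wrong covariance (Chernozhukov and Hong 2003; Kleijn and van der Vaart 2012). In quantile regression this is repaired by sandwich adjustments (Sriram 2015; Yang, Wang and He 2016), bootstrap calibration (Syring and Martin 2019), the infinitesimal jackknife (Ji et al. 2024) or a score-based likelihood (Wu and Narisetty 2021). These methods address coverage and carry no guarantee against least squares. A normal working likelihood can be valid without repair, but it reproduces GLS (Norets 2015).

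Guarantees against least squares go back to Chernoff and Savage (1958), who showed that normal-scores rank methods never lose efficiency when $d=1$. Zou and Yuan (2008) gave a weaker bound for composite quantile regression. For $d\ge2$, Chernoff–Savage bounds have been proved for special families, chiefly elliptical laws and laws with independent components (Hallin and Paindaveine 2002; Deb et al. 2021). Adaptive estimators (Bickel 1982) attain the Cramér–Rao bound, which ours in general does not, and Feng et al. (2024) find the best convex loss for a scalar response. Both approaches use a kernel estimate of the error density, and neither gives a posterior.

Our construction uses the vector quantiles of Carlier et al. (2016) and Chernozhukov et al. (2017). The closest estimator is the multiple-output composite quantile regression of Yang and Wang (2024), which corresponds to holding our scales fixed. Hallin et al. (2022) study related rank estimators. Under different assumptions, Yang and Wang obtain rates that deteriorate with $d$. We prove root-$n$ normality of their estimator in every dimension, and show that for $d\ge2$ it can lose to least squares whichever reference law is fixed. We rely on the moment measures of Cordero-Erausquin and Klartag (2015), in the variational form of Santambrogio (2016). Fathi (2019) combined moment measures with the Brascamp–Lieb inequality to study Stein kernels.

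Section 2 describes the method, Section 3 states the theorems, Section 4 gives exact examples and Section 5 concludes. The proofs are in the appendices.

## 2 Methodology and Extension

### 2.1 Proposed Methodology

Let $\mathcal R_{\rm all}$ be the set of densities $\lambda$ on $\mathbb R^d$ with mean zero, all moments finite and $\mathrm{Ent}(\lambda)=\int\lambda\log\lambda$ finite. Let $\mathcal R_{\rm nor}$ be its subset of normal densities. For a convex $\varphi$, write $\varphi^*(y)=\sup_u\{u^Ty-\varphi(u)\}$. For $\lambda\in\mathcal R_{\rm all}$ and $\lambda$-integrable $\varphi$, define the transport pseudo-density

$$\mathrm{TPD}(y;\varphi,\lambda)=\exp\Big\{-\varphi^*(y)-\int\varphi\lambda-\mathrm{Ent}(\lambda)\Big\}.\tag{3}$$

The map $\nabla\varphi$ is a vector quantile function, and the reference density $\lambda$ replaces the scales.

To see the link with (1), take $d=1$, $\tau_k=(k-\frac12)/K$ and $q_1\le\dots\le q_K$, and put
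$$\varphi^*(y)=\frac1K\sum_k\frac{\rho_{\tau_k}(y-q_k)}{\sigma_k}.$$
The domain of $\varphi$ consists of $K$ consecutive intervals. The $k$th has length $1/(K\sigma_k)$, and $\varphi$ has slope $q_k$ on it. Let $\lambda=\sigma_k$ on this interval. Direct integration gives $\int u\lambda=\int\varphi\lambda=0$ and $\mathrm{Ent}(\lambda)=K^{-1}\sum_k\log\sigma_k$. Hence $\mathrm{TPD}=\mathrm{PALD}^{1/K}$.

Fix $\mathcal R=\mathcal R_{\rm all}$ or $\mathcal R=\mathcal R_{\rm nor}$. For a law $\nu$ on $\mathbb R^d$, set

$$\mathcal T(\lambda,\nu)=\max\{E\,U^TY:\ U\sim\lambda,\ Y\sim\nu\},\qquad \Phi(\nu)=\inf_{\lambda\in\mathcal R}\{\mathcal T(\lambda,\nu)+\mathrm{Ent}(\lambda)\}.\tag{4}$$

Let $\hat\mu_\beta$ be the empirical law of the residuals $Y_i-X_i\beta$. By Kantorovich duality, the supremum of $\prod_i\mathrm{TPD}(Y_i-X_i\beta;\varphi,\lambda)$ over $\varphi$ and $\lambda\in\mathcal R$ is $\exp\{-n\Phi(\hat\mu_\beta)\}$. Given a prior density $\pi$, we form the profile posterior, in the sense of Lee et al. (2005):

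$$\Pi_n(d\beta)\propto\exp\{-n\Phi(\hat\mu_\beta)\}\,\pi(\beta)\,d\beta.\tag{5}$$

It involves no grid, bandwidth or learning rate. It is also affine equivariant: for invertible $A$, replacing $U$ by $A^{-T}U$ gives

$$\Phi(\mathrm{law}(AY+b))=\Phi(\mathrm{law}(Y))+\log|\det A|.\tag{6}$$

### 2.2 Extension to Hierarchical Models

Consider the random effects model

$$Y_{ij}=\alpha_j+Z_{ij}^T\beta_0+V_i+e_{ij},\qquad j=1,\dots,d,\tag{7}$$

where the $e_{ij}$ are i.i.d. $N(0,\sigma^2)$ and the covariates, effects and noise are independent. We apply (5) to the response vectors, so the latent $V_i$ never has to be modeled. The normal noise bounds the Fisher information of the error vector by $\sigma^{-2}I$. Our results therefore allow any law of $V_i$ with a moment of order above one, including discrete laws and the one-sided laws of stochastic frontier analysis.

### 2.3 Computational Aspects

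- For $\mathcal R_{\rm all}$, let $r_i$ be the centered residuals. Minimizing first over $\lambda$ in the dual form of (4) gives
$$\Phi(\hat\mu_\beta)=\min_{v\in\mathbb R^n}\Big\{\frac1n\sum_iv_i-\log\int e^{-\max_i(u^Tr_i-v_i)}du\Big\}.$$
This program is convex by Prékopa's theorem.
- For $\mathcal R_{\rm nor}$, up to a constant one minimizes $n^{-1}\sum_iv_i+E\max_i(Z^TAr_i-v_i)-\log\det A$, where $Z\sim N(0,I)$. This is jointly convex in $v$ and $A\succ0$.

The theory below concerns the exact value of $\Phi$.

## 3 Theoretical Properties

### 3.1 Coverage and Efficiency

The dimensions $d$ and $p$ are fixed. Assumption 1 concerns the prior and permits a flat one. Assumption 2 concerns the covariates and identifies $\beta_0$. Assumption 3 concerns the errors.

**Assumption 1.** The possibly improper density $\pi$ is bounded, and is continuous and positive at $\beta_0$.

**Assumption 2.** The $X_i$ are i.i.d. and independent of the errors, $E\|X_1\|^4<\infty$, and $X_1b$ is not almost surely constant for any $b\ne0$.

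**Assumption 3.** The errors are i.i.d. with law $\mu\in\mathcal M$. Here, for fixed but arbitrary $\kappa>1$ and $M<\infty$, $\mathcal M$ is the set of laws whose density $f$ satisfies
$$\sqrt f\in H^1(\mathbb R^d),\qquad E|\varepsilon|^\kappa\le M,\qquad \operatorname{tr}\mathcal I\le M.$$
We write $s=-\nabla f/f$ for the score and $\mathcal I=E\,s(\varepsilon)s(\varepsilon)^T$ for the Fisher information.

By Lemma 1 below, the infimum defining $\Phi(\mu)$ is attained at a unique $\lambda$. Let $(U,\varepsilon)$ be the optimal coupling of $\lambda$ and $\mu$. Define
$$J=E\,UU^T,\qquad H=E\,Us(\varepsilon)^T,\qquad \Omega(A)=E\{(X_1-EX_1)^TA(X_1-EX_1)\}.$$
When $\Sigma=\mathrm{Cov}(\varepsilon)$ is finite, GLS with free intercepts has asymptotic covariance $V_{\rm GLS}=\Omega(\Sigma^{-1})^{-1}$. The Cramér–Rao bound, with $f$ known up to location, is $V_{\rm CR}=\Omega(\mathcal I)^{-1}$.

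**Theorem 1.** *Let $\mathcal R$ be $\mathcal R_{\rm all}$ or $\mathcal R_{\rm nor}$, and let $\mu\in\mathcal M$. Then $H$ is symmetric and $0\prec J\preceq H\preceq\mathcal I$. If $\Sigma$ is finite, then*
$$\Sigma^{-1}\preceq J\preceq H\preceq\mathcal I,$$
*and $H-\Sigma^{-1}$ and $\mathcal I-\Sigma^{-1}$ have the same null space.*

The next theorem is our main result.

**Theorem 2.** *Let $\mathcal R$ be $\mathcal R_{\rm all}$ or $\mathcal R_{\rm nor}$, and let Assumptions 1 to 3 hold. Put*
$$V_{\rm post}=\Omega(H)^{-1},\qquad V=V_{\rm post}\,\Omega(J)\,V_{\rm post}.$$

*(a) The following hold uniformly over $\mu\in\mathcal M$. With probability tending to one, $\Pi_n$ is proper and has a mean $\hat\beta_n$ and a covariance $\hat V_n$. In distribution, $\sqrt n(\hat\beta_n-\beta_0)\to N(0,V)$. In probability,*
$$\|\Pi_n-N(\hat\beta_n,V_{\rm post}/n)\|_{TV}\to0,\qquad n\hat V_n\to V_{\rm post}.$$

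*(b) We have $V\preceq V_{\rm post}$. Let $C_n$ be the equal-tailed $1-\alpha$ credible interval for a contrast $c^T\beta$, viewed as a set of $\beta$, or the $1-\alpha$ credible ellipsoid with center $\hat\beta_n$ and shape $\hat V_n$. Then*
$$\liminf_{n\to\infty}\ \inf_{\mu\in\mathcal M}P_\mu(\beta_0\in C_n)\ge1-\alpha.$$

*(c) If $\Sigma$ is finite, then $V_{\rm post}\preceq V_{\rm GLS}$. Moreover, $c^TV_{\rm post}c<c^TV_{\rm GLS}c$ if and only if $c^TV_{\rm CR}c<c^TV_{\rm GLS}c$.*

Theorems 1 and 2 are proved in Appendices A and B.

**Remark 1.** For normal errors, $V=V_{\rm post}=V_{\rm GLS}$. Raising the pseudo-likelihood to a power above one would therefore destroy (b), and a power below one would destroy (c).

**Remark 2.** If the errors may be discrete or otherwise irregular, one can add independent $N(0,tI)$ noise to the responses. This makes $\mathcal I\preceq I/t$, so (a) and (b) then need only the moment bound on the errors. Part (c) holds with $\Sigma+tI$ in place of $\Sigma$.

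### 3.2 Fixed Scales

When $d=1$, a fixed normal reference gives the normal-scores estimator of Jaeckel (1972), which is never less efficient than least squares. In higher dimensions no fixed reference has this property.

**Theorem 3.** *Fix $\lambda\in\mathcal R_{\rm all}$, and let $\tilde\beta_n$ minimize $\mathcal T(\lambda,\hat\mu_\beta)$.*

*(a) Under Assumptions 2 and 3, $\sqrt n(\tilde\beta_n-\beta_0)\to N(0,V)$ in distribution, where $J$ and $H$ are now computed from the optimal coupling of this $\lambda$ with $\mu$.*

*(b) Let $d=p\ge2$ and $X_i=\pm I$ with equal probabilities. There are an error law with finite variance and finite Fisher information, and a vector $c$, such that $c^TVc>c^TV_{\rm GLS}c$.*

The proof is in Appendix C.

## 4 Examples

Take $\mathcal R=\mathcal R_{\rm all}$. By fact (F2) in Appendix A, $U$ is characterized by having a density $e^{-\varphi}$, with $\varphi$ convex and essentially continuous, such that $\nabla\varphi(U)=\varepsilon-E\varepsilon$. A change of variables verifies the expressions for $U$ below, up to centering. The variances are for $X_i=\pm I$ and are rounded from exact formulas.

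| Error law | $U$ | $V_{\rm CR}$ | $V$ | $V_{\rm post}$ | $V_{\rm GLS}$ |
|---|---|---|---|---|---|
| Gamma, shape 3 | $\log\varepsilon$ | 1 | 1.58 | 2 | 3 |
| Student $t_3$ | $\frac2{\sqrt3}\arctan\frac\varepsilon{\sqrt3}$ | 1.5 | 1.72 | 2 | 3 |
| Student $t_2$ | $\frac1{\sqrt2}\arctan\frac\varepsilon{\sqrt2}$ | 1.67 | 2.10 | 3 | $\infty$ |
| Dirichlet$(3,3,3)$, $d=2$ | $U_j=9\log\frac{\varepsilon_j}{1-\varepsilon_1-\varepsilon_2}$ | $0.54\Sigma$ | $0.74\Sigma$ | $0.83\Sigma$ | $\Sigma$ |

The last law is neither elliptical nor a linear image of independent components.

Now consider model (7) with a nondegenerate, non-normal random effect of finite variance. The within-subject error contrasts are normal and independent of the subject's mean error, which is not normal. Thus $\mathcal I-\Sigma^{-1}$ has null space $\mathbf 1^\perp$. By Theorem 1, $H-\Sigma^{-1}$ is a positive multiple of $\mathbf 1\mathbf 1^T$. The posterior precision therefore exceeds the GLS precision by a positive multiple of the covariance of the subject means of the covariates. This applies to every nondegenerate one-sided inefficiency term with finite variance.

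## 5 Conclusion

Once its scales are read as a reference density, the unnormalized asymmetric Laplace product extends to any dimension. Learning that density yields credible sets that are asymptotically conservative and no larger than those of GLS.

The results require errors independent of the covariates, so they do not cover general heteroskedasticity. They concern the regression coefficients only. The quantile function and the scales are maximized out, and we have not analyzed a prior on them.

## Appendix A Proof of Theorem 1

Lemma 1 shows that the minimizer in (4) is stable, and Lemma 2 is an integration by parts for convex functions. We first record the published facts that we use.

Fix $q\in(1,\min(\kappa,2))$, with conjugate exponent $q'$, and let $W_q$ be the Wasserstein distance. Let $\mathcal P$ be the set of laws with finite $q$th moment that are not concentrated on a hyperplane. It is open under $W_q$.

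**(F1)** (Brenier 1991; McCann 1995.) If $\lambda\in\mathcal R_{\rm all}$ and $\nu$ has a finite $q$th moment, the optimal coupling in (4) is unique. It is the only coupling of the form $Y=\nabla\varphi(U)$ with $\varphi$ convex. If $\nu$ has a density, then $U=\nabla\varphi^*(Y)$.

**(F2)** Call a convex $\varphi:\mathbb R^d\to(-\infty,\infty]$ *essentially continuous* if it is lower semicontinuous and its discontinuities have zero $(d-1)$-dimensional measure. For centered $\nu\in\mathcal P$ there is such a $\varphi$, unique up to translation, for which $e^{-\varphi}$ is a probability density that $\nabla\varphi$ maps to $\nu$ (Cordero-Erausquin and Klartag 2015). The translates of $e^{-\varphi}$ are exactly the minimizers of $\mathcal T(\cdot,\nu)+\mathrm{Ent}$ among densities with finite mean (Santambrogio 2016).

**(F3)** (Alexandrov; see Villani 2009, Chapter 14.) At almost every interior point $y$ of its domain, a convex $\chi$ satisfies $\partial\chi(y+v)\subset\nabla\chi(y)+\nabla^2\chi(y)v+o(|v|)$. The matrix $\nabla^2\chi$ is the density of the absolutely continuous part of the distributional Hessian, which is a positive semidefinite measure.

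**(F4)** (Brascamp and Lieb 1976; Bobkov and Ledoux 2000.) If $U$ has density proportional to $e^{-\chi}$ on a bounded open convex set, where $\chi$ is smooth and $\nabla^2\chi\succ0$, then $\mathrm{Cov}(U)\preceq E\{\nabla^2\chi(U)\}^{-1}$.

Write $\|\nu\|_q=(\int|y|^qd\nu)^{1/q}$. Gluing couplings and applying Hölder's inequality gives

$$|\mathcal T(\lambda,\nu)-\mathcal T(\lambda',\nu')|\le\|\lambda\|_{q'}W_q(\nu,\nu')+W_{q'}(\lambda,\lambda')\|\nu'\|_q.\tag{8}$$

Say that $\lambda_k\to\lambda$ *with moments* if the convergence is weak and the moments of each order are bounded. We have the following stability property.

**(S)** If $\lambda_k\to\lambda\in\mathcal R_{\rm all}$ with moments and $W_q(\nu_k,\nu)\to0$, then the optimal couplings converge weakly.

Indeed, $|u||y|$ is uniformly integrable under these couplings. By (8), every weak limit is optimal, and (F1) identifies it.

**Lemma 1.** *Let $\mathcal R$ be $\mathcal R_{\rm all}$, $\mathcal R_{\rm nor}$ or a single element of $\mathcal R_{\rm all}$, and let $\nu\in\mathcal P$.*

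*(a) The infimum in (4) is attained at a unique $\lambda_\nu$. Write $\gamma_\nu$ for its optimal coupling with $\nu$.*

*(b) $\Phi$ is locally Lipschitz on $\mathcal P$. If $W_q(\nu_k,\nu)\to0$, then $\lambda_{\nu_k}\to\lambda_\nu$ with moments and $\gamma_{\nu_k}\to\gamma_\nu$ weakly.*

*(c) For $\mathcal R_{\rm all}$ and $\mathcal R_{\rm nor}$, $E\,UY^T=I$ under $\gamma_\nu$.*

*Proof.* The case of a single element follows from (8) and (S), so consider the other two.

We begin with a lower bound. The map $k\mapsto\mathrm{Cov}_\nu(Y,k(Y))$ sends the bounded continuous real functions onto $\mathbb R^d$, since otherwise some nonzero linear function of $Y$ would be constant. Hence, for every $\nu'$ in a neighborhood of $\nu$, there is $k:\mathbb R^d\to\mathbb R^d$ with
$$\int k\,d\nu'=0,\qquad\int yk(y)^Td\nu'=I,\qquad|k|\le\frac1{2c},$$
where $c>0$ does not depend on $\nu'$. Put $\ell(u)=u/|u|-\int(u/|u|)\lambda$. The density $1+c\,k(y)^T\ell(u)$ with respect to $\lambda\otimes\nu'$ defines a coupling, so $\mathcal T(\lambda,\nu')\ge c\int|u|\lambda$. Also, the relative entropy of $\lambda$ with respect to the density proportional to $e^{-c|u|/2}$ is nonnegative. Therefore

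$$\mathcal T(\lambda,\nu')+\mathrm{Ent}(\lambda)\ge\frac c2\int|u|\lambda-C.\tag{9}$$

(a) For $\mathcal R_{\rm all}$ this is (F2), because log-concave densities have all moments and finite entropy. For $\mathcal R_{\rm nor}$, write $U=AZ$ with $A\succ0$ and $Z\sim N(0,I)$. Up to a constant, the objective is a supremum of linear functions of $A$, minus $\log\det A$. It is strictly convex. It tends to infinity at singular $A$ and, by (9), as $\|A\|\to\infty$.

(b) By (8), $\Phi$ is bounded above near $\nu$, so (9) bounds the first moments of the minimizers there. The minimizers are log-concave, so their moments of each order are bounded (Borell 1974). Now (8) gives the Lipschitz property. Every subsequence of $\lambda_{\nu_k}$ has a further subsequence converging with moments. Along it, $\mathcal T$ is continuous and $\mathrm{Ent}$ is lower semicontinuous. The limit thus belongs to $\mathcal R$ and is a minimizer, so it equals $\lambda_\nu$. Apply (S).

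(c) Fix a matrix $N$ and let $A=I+tN$ with $t>0$ small. Choose $U_t\sim\lambda_\nu$ and $Y_t\sim\nu$ so that $(AU_t,Y_t)$ is an optimal coupling. The law of $AU_t$ lies in $\mathcal R$, so minimality gives
$$0\le E(AU_t)^TY_t-\log\det A-\mathcal T(\lambda_\nu,\nu)\le t\,E(NU_t)^TY_t-\log\det A.$$
Divide by $t$ and let $t\downarrow0$. By (S), $\operatorname{tr}(N\,EUY^T)\ge\operatorname{tr}N$. This holds for both $N$ and $-N$, which proves (c). □

**Lemma 2.** *Let $m\in W^{1,1}(\mathbb R^d)$ be a probability density. Let $\chi$ be convex, lower semicontinuous and finite $m$-almost everywhere, with $\int|\nabla\chi||\nabla m|<\infty$. All integrals are over $\{m>0\}$. Then $-\int\nabla\chi\,\nabla m^T$ is symmetric and*
$$-\int\nabla\chi\,\nabla m^T\succeq\int m\,\nabla^2\chi.$$

*Proof.* Suppose first that $\chi$ is Lipschitz. For nonnegative $m\in C_c^\infty$, the claim follows from (F3). For general $m$, approximate it by such functions in $W^{1,1}$ and almost everywhere, and apply Fatou's lemma to each quadratic form. Here we use that $\nabla m=0$ almost everywhere on $\{m=0\}$.

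For general $\chi$ and large $k$, the function $\chi_k(y)=\inf_z\{\chi(z)+k|y-z|\}$ is convex and $k$-Lipschitz. It equals $\chi$ near every point where $\nabla\chi$ exists and has norm below $k$. In particular $|\nabla\chi_k|\le|\nabla\chi|$ almost everywhere on the domain of $\chi$. Let $k\to\infty$, using dominated convergence on the left and Fatou's lemma on the right. □

*Proof of Theorem 1.* The matrices are translation invariant, so take $E\varepsilon=0$. Write $\varepsilon=\nabla\varphi(U)$, $\psi=\varphi^*$ and $G=\nabla^2\varphi(U)$. Both $U$ and $\varepsilon$ have densities. Almost surely, therefore, (F3) applies to $\varphi$ at $U$ and to $\psi$ at $\varepsilon$. The two subdifferentials are inverse relations, so $G$ is invertible and $\nabla^2\psi(\varepsilon)=G^{-1}$. Since $E|U||s(\varepsilon)|<\infty$, Lemma 2 applies to $(f,\psi)$. It shows that $H$ is symmetric and

$$H\succeq E\,G^{-1}\succ0.\tag{10}$$

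This step is valid for any reference density.

*Step 1: $J\preceq E\,G^{-1}$ for $\mathcal R_{\rm all}$.* By (F2) we may take $\lambda=e^{-\varphi}$. Let $D$ be the interior of the domain of $\varphi$, and let $D'$ be a bounded open convex set with closure in $D$. Let $\varphi_\delta=\varphi*\omega_\delta$ for a standard mollifier $\omega_\delta$. By (F3), $\nabla^2\varphi_\delta\succeq(\nabla^2\varphi)*\omega_\delta\succ0$ on $D'$ for small $\delta$. The function $A\mapsto a^TA^{-1}a$ is convex and decreasing, so
$$a^T(\nabla^2\varphi_\delta)^{-1}a\le\{a^T(\nabla^2\varphi)^{-1}a\}*\omega_\delta.$$
By (10), the function in braces is locally integrable on $D$. The right side therefore converges to it in $L^1(D')$, while $\varphi_\delta\to\varphi$ uniformly on $D'$. Apply (F4) on $D'$, let $\delta\to0$, and then let $D'\uparrow D$.

*Step 2: $J\preceq E\,G^{-1}$ for $\mathcal R_{\rm nor}$.* Here $\nabla\lambda=-J^{-1}u\lambda$. Lemma 2 for $(\lambda,\varphi)$ and Lemma 1(c) give $EG\preceq E(\varepsilon U^T)J^{-1}=J^{-1}$. By Jensen's inequality, $EG^{-1}\succeq(EG)^{-1}\succeq J$.

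*Step 3: the other inequalities.* We now have $J\preceq H$, and $J\succ0$ because $U$ has a density. Next,
$$0\preceq E(U-s)(U-s)^T=J-2H+\mathcal I\preceq\mathcal I-H.$$
If $\Sigma$ is finite, Lemma 1(c) gives

$$J-\Sigma^{-1}=E(U-\Sigma^{-1}\varepsilon)(U-\Sigma^{-1}\varepsilon)^T\succeq0.\tag{11}$$

*Step 4: the null spaces.* One inclusion follows from the inequalities. For the other, let $a\ne0$ satisfy $Ha=\Sigma^{-1}a=:b$, scaled so that $a^Tb=1$. Then $Ja=b$, and (11) gives $a^TU=b^T\nabla\varphi(U)$ almost surely. Thus $\varphi_1(u)=\varphi(u)-(a^Tu)^2/2$ is constant along every chord of $D$ parallel to $b$.

Put $T=a^TU$ and $U'=U-bT$. We claim that $T$ is standard normal and independent of $U'$. For $\mathcal R_{\rm nor}$, we have $D=\mathbb R^d$, and the claim follows from $Ja=b$. For $\mathcal R_{\rm all}$, a finite endpoint of one of these chords would be a discontinuity of $\varphi$. By essential continuity almost every chord is a full line, and by convexity every chord is. The density $e^{-\varphi}$ then factorizes, which proves the claim.

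It follows that $\varepsilon=aT+\nabla\varphi_1(U')$, where the second term is orthogonal to $b$ and independent of $T$. So $f(y)$ equals $e^{-(b^Ty)^2/2}$ times a function that is constant in the direction $a$. Hence $a^Ts(\varepsilon)=b^T\varepsilon$, and $a^T\mathcal Ia=1=a^T\Sigma^{-1}a$. □

## Appendix B Proof of Theorem 2

Lemma 3 identifies the gradient of the criterion, and Lemma 4 bounds the effect of estimating the scores. Together they give the local expansion in Proposition 1. Proposition 2 handles distant values of $\beta$.

The class $\mathcal M$ is compact under $W_q$. This follows from Rellich's theorem applied to $\sqrt f$, the moment bound and weak lower semicontinuity of the $H^1$ norm. To obtain uniformity, we therefore let the errors at sample size $n$ have law $\mu_n\in\mathcal M$, where $\mu_n\to\mu\in\mathcal M$. Coupling them with errors drawn from $\mu$ shows that

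$$W_q\Big(\frac1n\sum_i\delta_{(\varepsilon_i,X_i)},\ \mu\otimes\mathrm{law}(X_1)\Big)\to0\quad\text{in probability}.\tag{12}$$

For $r=(r_1,\dots,r_n)$, let $\nu_r=n^{-1}\sum_i\delta_{r_i}$. Put $x_i=X_i-\bar X$ and $r_i(h)=\varepsilon_i-x_ih/\sqrt n$. Since $\Phi$ is translation invariant,
$$\Lambda_n(h):=n\Phi(\hat\mu_{\beta_0+h/\sqrt n})-n\Phi(\hat\mu_{\beta_0})=n\Phi(\nu_{r(h)})-n\Phi(\nu_{r(0)}).$$
Lemma 3 and Proposition 1 hold for all three choices of $\mathcal R$ in Lemma 1.

**Lemma 3.** *If the $r_i$ are distinct and $\nu_r\in\mathcal P$, then $F(r)=n\Phi(\nu_r)$ is continuously differentiable near $r$, and*
$$\nabla_{r_i}F(r)=\hat U_i(r):=E_{\gamma_{\nu_r}}(U\mid Y=r_i).$$

*Proof.* Let $u_i(\lambda,r)$ be the corresponding conditional mean in the optimal coupling of $\lambda$ and $\nu_r$. Then $n\mathcal T(\lambda,\nu_{r'})\ge\sum_ir_i'^Tu_i(\lambda,r)$, with equality at $r'=r$. Write $\lambda_r$ for $\lambda_{\nu_r}$. Using each of $\lambda_r$ and $\lambda_{r+v}$ as a competitor for the other gives
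$$\sum_iv_i^Tu_i(\lambda_{r+v},r)\le F(r+v)-F(r)\le\sum_iv_i^Tu_i(\lambda_r,r+v).$$
As $v\to0$, the conditional means on both sides tend to $\hat U_i(r)$ by Lemma 1(b) and (S). The same facts show that $\hat U_i$ is continuous. □

**Lemma 4.** *Treat the $x_i$ as fixed, with $\sum_ix_i=0$ and $n^{-1}\sum_i\|x_i\|^4\le M'$. Let $e=(e_1,\dots,e_n)\in(\mathbb R^d)^n$ be a measurable function of $r$ such that permuting the $r_i$ permutes the $e_i$ in the same way. Put $\|e\|_4=(n^{-1}\sum_i|e_i|^4)^{1/4}$. For every $h$, at $r=r(h)$,*
$$\Big|\frac1{\sqrt n}\sum_ix_i^Te_i\Big|\le C\|e\|_4\{|h|+\zeta(h)\},$$
*where $\zeta(h)\ge0$ and $E\zeta(h)^m\le C_m$ for every $m\ge1$. The constants depend only on $M$, $M'$, $p$ and, for $C_m$, on $m$.*

*Proof.* Since $\sum_ix_i=0$,
$$\sum_ix_i^Te_i=\frac1n\sum_{l=1}^nT_l,\qquad T_l=\sum_{i<j,\ i+j\equiv l\ (\mathrm{mod}\ n)}(x_i-x_j)^T(e_i-e_j).$$
The pairs within each $T_l$ are disjoint. This is the device that Hoeffding (1963) used for U-statistics.

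Fix $l$. Let $\mathcal G$ be generated by the unordered pairs $\{r_i,r_j\}$ occurring in $T_l$ and by the unpaired residuals. Let $\xi_{ij}=\pm1$ record whether $r_i$ precedes $r_j$ lexicographically. Swapping $r_i$ and $r_j$ swaps $e_i$ and $e_j$ and changes no other $e_k$. Hence $T_l=\sum\xi_{ij}a_{ij}$ for $\mathcal G$-measurable vectors $a_{ij}$. By Cauchy–Schwarz,
$$A^2:=\sum|a_{ij}|^2\le8n\sqrt{M'}\,\|e\|_4^2.$$

Given $\mathcal G$, the signs are independent, with means $m_{ij}$ say. Let $f_i$ be the density of $r_i$, and put $P(y,z)=f_i(y)f_j(z)$ and $Q(y,z)=f_j(y)f_i(z)$. Then $m_{ij}$ is $(P-Q)/(P+Q)$ evaluated at the ordered pair. Consequently
$$Em_{ij}^2=\frac12\iint\frac{(P-Q)^2}{P+Q}\le\iint(\sqrt P-\sqrt Q)^2\le2\int(\sqrt{f_i}-\sqrt{f_j})^2\le\frac M{2n}|(x_i-x_j)h|^2.$$
The last step is the bound $\|\sqrt f(\cdot+v)-\sqrt f\|_2^2\le v^T\mathcal Iv/4$.

Thus $Z=\sum m_{ij}^2$ is a sum of independent variables in $[0,1]$, with $EZ\le C|h|^2$. Since $e^z\le1+2z$ on $[0,1]$, we have $Ee^{Z-2EZ}\le1$. So $\zeta_1=(Z-2EZ)_+^{1/2}$ has bounded moments of every order. So does $\zeta_2=|\sum(\xi_{ij}-m_{ij})a_{ij}|/A$, with $0/0=0$, by Hoeffding's inequality applied to each coordinate given $\mathcal G$. Finally,
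$$|T_l|\le A(\sqrt Z+\zeta_2)\le C\sqrt n\,\|e\|_4(|h|+\zeta_1+\zeta_2).$$
Average over $l$ and apply Minkowski's inequality. □

Below, $\zeta(h)$ is the smallest nonnegative value for which the inequality of Lemma 4 holds. This choice is jointly measurable in $h$ and the data.

**Proposition 1.** *We have $J(\mu_n)\to J=J(\mu)$ and $H(\mu_n)\to H=H(\mu)$. There are random vectors $S_n\to N(0,\Omega(J))$ in distribution such that*
$$R_n(h)=\Lambda_n(h)+h^TS_n-\tfrac12h^T\Omega(H)h$$
*satisfies, for every sequence $\delta_n\to0$,*
$$\sup_{|h|\le\delta_n\sqrt n}\frac{|R_n(h)|}{1+|h|^2}\to0\quad\text{in probability}.$$

*Proof.* Write $U=\nabla\psi_n(Y)$ under $\gamma_{\mu_n}$ and $U=\nabla\psi(Y)$ under $\gamma_\mu$. Set $S_n=n^{-1/2}\sum_ix_i^T\nabla\psi_n(\varepsilon_i)$.

Fix $\eta\in(0,1)$, and choose $g\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ with $\|g-\nabla\psi\|_{L^4(\mu)}<\eta$. By Lemma 1(b), there is a neighborhood $\mathcal N\subset\mathcal P$ of $\mu$ such that

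$$\int|u-g(y)|^4d\gamma_\nu<\eta^4\qquad\text{for }\nu\in\mathcal N.\tag{13}$$

In what follows, constants $C$ do not depend on $\eta$ or $g$.

*Step 1: the limits.* Lemma 1(b) gives $J(\mu_n)\to J$. Integration by parts gives $\int Dg\,d\mu=E\,g(\varepsilon)s(\varepsilon)^T$, where $Dg$ is the Jacobian. Hence $\|H-\int Dg\,d\mu\|\le\eta\sqrt M$. By (13), the same bound holds for $\mu_n$ when $n$ is large. Since $\eta$ is arbitrary, $H(\mu_n)\to H$.

Let $S_n^g=n^{-1/2}\sum_ix_i^Tg(\varepsilon_i)$. From $\sum_ix_i=0$ and (13), $E|S_n-S_n^g|^2\le C\eta^2$ for large $n$. The central limit theorem gives $S_n^g\to N(0,\Omega(\mathrm{Cov}_\mu g))$. Letting $\eta\to0$ gives the limit law of $S_n$.

*Step 2: the gradient of $R_n$.* By enlarging $\delta_n$, we may assume $\delta_n\sqrt n=2^{k_n}$ for an integer $k_n\ge0$. With probability tending to one, the design satisfies the conditions of Lemma 4 for a fixed $M'$, and by (12), $\nu_{r(h)}\in\mathcal N$ for all $|h|\le2^{k_n}$. On this event $R_n$ is Lipschitz on that ball. Almost surely, the residuals are distinct for almost every $h$.

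Define $e_i(r)=\hat U_i(r)-g(r_i)$ where Lemma 3 applies, and $e=0$ elsewhere. This function has the permutation property of Lemma 4. By (13) and Jensen's inequality, $\|e\|_4\le\eta$ throughout the ball. For almost every $h$, Lemma 3 gives
$$\nabla\Lambda_n(h)=-\frac1{\sqrt n}\sum_ix_i^Tg(r_i(h))-\frac1{\sqrt n}\sum_ix_i^Te_i.$$
By Taylor's theorem and the law of large numbers, uniformly on the ball,
$$\frac1{\sqrt n}\sum_ix_i^Tg(r_i(h))=S_n^g-\Omega\Big(\int Dg\,d\mu\Big)h+o_P(1)|h|.$$
Apply Lemma 4 to the sum involving $e$, and Chebyshev's inequality to $S_n-S_n^g$. With probability at least $1-C\eta-o(1)$,

$$|\nabla R_n(h)|\le\sqrt\eta+C\eta\{|h|+\zeta(h)\}\quad\text{for almost every }|h|\le2^{k_n}.\tag{14}$$

*Step 3: uniformity in $h$.* Let $B_k$ be the ball of radius $2^k$ about zero, and put
$$Z_k=\Big(\frac1{|B_k|}\int_{B_k}\zeta(h)^{p+1}dh\Big)^{1/(p+1)}.$$
Given a design as above, $EZ_k\le C$ by Lemma 4 and Fubini's theorem. Since $R_n(0)=0$, Morrey's inequality and (14) give, for $0\le k\le k_n$,
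$$\sup_{B_k}|R_n|\le C2^k\Big(\frac1{|B_k|}\int_{B_k}|\nabla R_n|^{p+1}\Big)^{1/(p+1)}\le C2^k(\sqrt\eta+\eta2^k+\eta Z_k).$$
Therefore
$$\sup_{|h|\le2^{k_n}}\frac{|R_n(h)|}{1+|h|^2}\le C\sqrt\eta+C\eta\sum_{k\ge0}2^{-k}Z_k.$$
The series has bounded conditional expectation. Let $n\to\infty$ and then $\eta\to0$. □

**Proposition 2.** *Let $\mathcal R$ be $\mathcal R_{\rm all}$ or $\mathcal R_{\rm nor}$. Put $\Psi(b)=\Phi(\mathrm{law}(\varepsilon-X_1b))$, where $\varepsilon\sim\mu$ is independent of $X_1$. Then*
$$\sup_{b\in\mathbb R^p}|\Phi(\hat\mu_{\beta_0+b})-\Psi(b)|\to0\quad\text{in probability}.$$
*Moreover, $\Psi$ is continuous, $\Psi(b)\ge\log(1+|b|)-C$, and $\Psi(b)>\Psi(0)$ for $b\ne0$.*

*Proof.* Continuity follows from Lemma 1(b). Let $\tilde X=X_1-EX_1$, and let $\mathcal X$ be the span of its support. Let $\mathcal K$ be the set of pairs $(A,L)$, with $A$ a $d\times d$ matrix and $L:\mathcal X\to\mathbb R^d$ linear, such that
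$$AA^T+\mathrm{Cov}(L\tilde X)=I.$$
This set is compact. For $(A,L)\in\mathcal K$, no nonzero linear function of $A\varepsilon-L\tilde X$ is constant, by independence. These laws thus form a compact subset of $\mathcal P$. By (12), their empirical versions converge to them uniformly over $\mathcal K$. The values of $\Phi$ therefore converge uniformly too, and their limits are bounded.

For given $b$, put $\Gamma_b=\mathrm{Cov}(X_1b)$, $A=(I+\Gamma_b)^{-1/2}$ and $Lx=Axb$. This pair belongs to $\mathcal K$. Now (6) gives the uniform convergence in $b$, and also
$$\Psi(b)\ge\tfrac12\log\det(I+\Gamma_b)-C\ge\tfrac12\log(1+\operatorname{tr}\Gamma_b)-C.$$
Assumption 2 gives $\operatorname{tr}\Gamma_b\ge c|b|^2$, which proves the growth bound.

Finally, let $\lambda$ attain $\Psi(b)$. Couple $U\sim\lambda$ optimally with $\varepsilon$, and take $X_1$ independent of both. Then
$$\Psi(b)\ge E\,U^T(\varepsilon-X_1b)+\mathrm{Ent}(\lambda)=\mathcal T(\lambda,\mu)+\mathrm{Ent}(\lambda)\ge\Psi(0).$$
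If equality holds, then $(U,\varepsilon-X_1b)$ is also an optimal coupling. By (F1), both $\varepsilon$ and $\varepsilon-X_1b$ are functions of $U$. So $X_1b$ is a function of $U$ and is independent of $U$. It is therefore constant, and $b=0$. □

*Proof of Theorem 2.* (a) By Proposition 2, for each $\delta>0$ there is $c>0$ such that, with probability tending to one,
$$\Lambda_n(\sqrt n\,b)\ge cn\{1+\log(1+|b|)\}\quad\text{for all }|b|\ge\delta.$$
Hence $\int_{|h|\ge\delta\sqrt n}(1+|h|^2)e^{-\Lambda_n(h)}dh\to0$ in probability. By a diagonal argument, this remains true for some $\delta_n\to0$ with $\delta_n\sqrt n\to\infty$.

On the remaining ball apply Proposition 1. The sequence $S_n$ is tight, and $\Omega(H)\succ0$ by Theorem 1 and Assumption 2. Assumption 1 and dominated convergence give
$$\int(1+|h|^2)\Big|\pi(\beta_0+h/\sqrt n)e^{-\Lambda_n(h)}-\pi(\beta_0)e^{h^TS_n-h^T\Omega(H)h/2}\Big|dh\to0$$
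in probability. So the posterior of $\sqrt n(\beta-\beta_0)$ approaches $N(V_{\rm post}S_n,V_{\rm post})$ in total variation and in its first two moments. In particular, $\sqrt n(\hat\beta_n-\beta_0)=V_{\rm post}S_n+o_P(1)$. This proves (a) along every convergent sequence $\mu_n$. Compactness of $\mathcal M$ and continuity of $J$ and $H$ give uniformity.

(b) Theorem 1 gives $\Omega(J)\preceq\Omega(H)$, so $V\preceq V_{\rm post}$. By (a), the coverage along $\mu_n\to\mu$ tends to the $N(0,V)$ probability of a centered slab or ellipsoid whose $N(0,V_{\rm post})$ probability is $1-\alpha$. This is at least $1-\alpha$ by the inequality of Anderson (1955). Compactness again gives uniformity.

(c) Theorem 1 gives $\Omega(H)\succeq\Omega(\Sigma^{-1})$, so $V_{\rm post}\preceq V_{\rm GLS}$. For $A\succeq B\succ0$, the equality $c^TA^{-1}c=c^TB^{-1}c$ holds exactly when $(A-B)B^{-1}c=0$. For $N\succeq0$, we have $\Omega(N)b=0$ exactly when $\tilde Xb\in\ker N$ almost surely. By Theorem 1, $\Omega(H-\Sigma^{-1})$ and $\Omega(\mathcal I-\Sigma^{-1})$ therefore have the same null space. Take $B=\Omega(\Sigma^{-1})$, and take $A=\Omega(H)$ and $A=\Omega(\mathcal I)$ in turn. □

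## Appendix C Proof of Theorem 3

(a) The function $\beta\mapsto\mathcal T(\lambda,\hat\mu_\beta)$ is a supremum of affine functions, hence convex. Proposition 1 applies with $\mathcal R=\{\lambda\}$, and $H$ is symmetric positive definite by (10). The argmin lemma for convex processes (Hjort and Pollard 1993) gives $\sqrt n(\tilde\beta_n-\beta_0)=\Omega(H)^{-1}S_n+o_P(1)$.

(b) In this design $V=H^{-1}JH^{-1}$ and $V_{\rm GLS}=\Sigma$.

Suppose $\lambda$ is not normal, and take $\varepsilon\sim N(0,I)$. Then $s(\varepsilon)=\varepsilon$, so $J-H^2=\mathrm{Cov}(U-H\varepsilon)$. This matrix is nonzero because $U$ is not normal. Hence $V-\Sigma$ is positive semidefinite and nonzero.

Suppose $\lambda=N(0,S)$. Replacing $(U,\varepsilon,\beta)$ by $(S^{-1/2}U,S^{1/2}\varepsilon,S^{1/2}\beta)$ reduces the problem to $S=I$. Let
$$A=\mathrm{diag}(1,2,1,\dots,1),\qquad v=\frac{(1,1,0,\dots,0)^T}{\sqrt2},\qquad w=\frac{(1,-1,0,\dots,0)^T}{\sqrt2}.$$
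Define $\varepsilon=\nabla\varphi(U)$, where $\varphi(u)=\frac12u^TAu+\frac12\sin(v^Tu)$. This function is uniformly convex with bounded second and third derivatives. So $\varepsilon$ has finite variance and finite Fisher information, and integration by parts gives $H=E\,G^{-1}$. Here $G=A+kvv^T$ with $k=-\frac12\sin(v^TU)$.

Put $a=v^TA^{-1}v$. The Sherman–Morrison formula gives
$$H=A^{-1}+m\,A^{-1}vv^TA^{-1},\qquad m=-E\frac k{1+ak}.$$
Since $Ek=0$, strict concavity gives $m>0$. Thus $H^{-1}=A-\theta vv^T$, where $\theta=m/(1+am)>0$.

By symmetry, $U$ is uncorrelated with $\cos(v^TU)$. Hence $\Sigma=A^2+\omega vv^T$ for some $\omega>0$. Since $J=I$,
$$\Sigma-V=\theta(Avv^T+vv^TA)+(\omega-\theta^2)vv^T.$$
Now $w^T(\Sigma-V)w=0$, whereas $w^T(\Sigma-V)v=-\theta/2\ne0$. So $\Sigma-V$ is not positive semidefinite, and the required $c$ exists. □
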